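\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Str}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\textbf{R\'enyi profiles of the conditional quantum mutual information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi conditional mutual informations of Berta, Seshadreesan, and Wilde assign to a tripartite state a function of the order $\alpha$, which equals $I(A;B|C)$ at $\alpha=1$ and was conjectured to be non-decreasing. We ask which functions occur, for positive definite states of arbitrary finite dimension. For the Petz-type quantity built from the marginals, we determine their closure on $(0,2)$: a continuous function $f$ is a locally uniform limit of such functions if and only if $e^{(\alpha-1)f(\alpha)}$ extends holomorphically from $(0,1)$ to the strip $0<\re\alpha<1$ with modulus at most one, and $f(\alpha)\leq f(2-\alpha)$ for $\alpha<1$. For this quantity, its optimized version, and the sandwiched quantity built from the marginals, we find the closure of the set of joint values at any two orders, and all homogeneous linear inequalities among finitely many orders. Here the orders lie in $(0,2)$, or in $(1/2,\infty)$ in the sandwiched case. Monotonicity is replaced by a sharp inequality of Schwarz--Pick type. For example, both Petz-type quantities obey $I(A;B|C)\geq2\pi\tanh(I_{1/2}/8)$, and $I_{1/2}$ is unbounded once $I(A;B|C)$ is allowed to reach $2\pi$ nats. We also bound $I(A;B|C)$ from below by an integral over orders less than one, with an optimal constant.
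\end{abstract}

\section{Introduction}

What does one R\'enyi order reveal about another? For a classical R\'enyi divergence $D_\alpha$, the function $(\alpha-1)D_\alpha$ is a cumulant generating function, and its convexity implies that $D_\alpha$ grows with $\alpha$. We study this question for the conditional quantum mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho,
\end{equation}
where $H$ is the von Neumann entropy. This quantity is non-negative by strong subadditivity \cite{LR73}. It involves four operators that need not commute, so its R\'enyi generalizations have no evident reading as cumulant generating functions.

Berta, Seshadreesan, and Wilde \cite{BSW} introduced many such generalizations. We consider three of them, for a positive definite state $\rho_{ABC}$:
\begin{align}
I_\alpha(A;B|C)_{\rho|\rho}&\equiv\frac{2}{\alpha-1}\log\left\Vert\rho_{BC}^{(1-\alpha)/2}\rho_C^{(\alpha-1)/2}\rho_{AC}^{(1-\alpha)/2}\rho_{ABC}^{\alpha/2}\right\Vert_2,\label{eq:I1}\\
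I_\alpha(A;B|C)_\rho&\equiv\inf_{\sigma_{BC}}\frac{2}{\alpha-1}\log\left\Vert\sigma_{BC}^{(1-\alpha)/2}\rho_C^{(\alpha-1)/2}\rho_{AC}^{(1-\alpha)/2}\rho_{ABC}^{\alpha/2}\right\Vert_2,\label{eq:I2}\\
\widetilde I_\alpha(A;B|C)_{\rho|\rho}&\equiv\frac{2\alpha}{\alpha-1}\log\left\Vert\rho_{BC}^{(1-\alpha)/2\alpha}\rho_C^{(\alpha-1)/2\alpha}\rho_{AC}^{(1-\alpha)/2\alpha}\rho_{ABC}^{1/2}\right\Vert_{2\alpha}.\label{eq:I3}
\end{align}
The infimum is over positive definite states. We take $\alpha\in(0,2)$ for the two Petz-type quantities and $\alpha\in(1/2,\infty)$ for the sandwiched one. All three are non-negative on these ranges and tend to $I(A;B|C)_\rho$ as $\alpha\to1$. We call each of them, viewed as a function of $\alpha$, a \textit{R\'enyi profile} of $\rho_{ABC}$.

Conjecture~34 of \cite{BSW} would imply that every profile is non-decreasing. That paper proves monotonicity in a state-dependent neighborhood of $\alpha=1$, provided that a certain variance is positive. Following an observation of Tomamichel, it also compares orders with $\alpha+\beta=2$, or $1/\alpha+1/\beta=2$ in the sandwiched case. One motivation for the conjecture was a lower bound on $I(A;B|C)_\rho$ in terms of recoverability. Such bounds were later proved with rotated recovery maps \cite{FR,W15,JRSWW}, and without rotations at the price of state-dependent constants \cite{CV}. The analogous conjecture for relative entropy differences \cite{SBW} was refuted by Bhattacharya \cite{Bh}.

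Other work has obtained monotonicity by changing the definition. Dupuis and Wilde \cite{DW} optimize over unitaries placed between the factors, which sacrifices continuity at $\alpha=1$. The log-Euclidean family of Rubboli, Arqand, and Wilde \cite{RAW} and the interpolated family of George, Berta, and Tomamichel \cite{GBT} are monotone and have the correct limit.

Here we keep the original definitions and pose the inverse problem: \textit{which functions of $\alpha$ are R\'enyi profiles?} An answer decides every dimension-independent inequality between orders at once. Linden, Mosonyi, and Winter \cite{LMW} asked a question of this kind about the R\'enyi entropies of different subsystems at a fixed order. We are not aware of earlier work on the inverse problem for \eqref{eq:I1}--\eqref{eq:I3}.

\section{Overview of results}

Our main result, Theorem~\ref{thm:main}, describes the closure of the set of profiles \eqref{eq:I1} over positive definite states of all finite dimensions. A continuous function $f$ on $(0,2)$ is a locally uniform limit of these profiles if and only if
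\begin{enumerate}
\item[(a)] $e^{(\alpha-1)f(\alpha)}$ extends from $(0,1)$ to a holomorphic function of modulus at most one on the strip $0<\re\alpha<1$, and
\item[(b)] $f(\alpha)\leq f(2-\alpha)$ for $\alpha\in(0,1)$.
\end{enumerate}
In particular, above $\alpha=1$ a limiting profile can be any continuous function that dominates the mirror image of its lower half and joins it at $\alpha=1$.

Section~\ref{sec:constraints} proves that the conditions are necessary. It starts from the boundary estimates that underlie \cite{W15,DW,JRSWW}. We then apply the Schwarz--Pick lemma on a strip, as is done in the chaos bound of \cite{MSS}, and obtain a substitute for monotonicity. For either Petz-type quantity $I_\alpha$, it says that
\begin{equation}
\alpha\mapsto\tan\left(\frac{\pi\alpha}{2}\right)\tanh\left(\frac{1-\alpha}{4}I_\alpha\right)\quad\text{is non-decreasing on }(0,1),\label{eq:intro-mono}
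\end{equation}
with limit $I(A;B|C)_\rho/2\pi$ at $\alpha=1$. The sandwiched quantity obeys the same law after a change of variable.

Most of the work lies in the converse, which we prove in Section~\ref{sec:realize}. We approximate a function obeying (a) and (b) by means of two Laurent polynomials, encode these in two operators on a long ladder of levels, and convert the operators into a tripartite state. After the change of variable, the resulting states approximate the same function for all three quantities.

Section~\ref{sec:inequalities} draws the consequences for all three quantities, on the ranges of orders fixed above. We find the closure of the set of joint values at any two orders, which shows that \eqref{eq:intro-mono} is optimal. We prove that every homogeneous linear inequality among finitely many orders follows from non-negativity and the comparisons for $\alpha+\beta=2$ (respectively $1/\alpha+1/\beta=2$). Thus the pairs of orders treated in \cite[Section~8.3]{BSW} are the only ones for which the conjectured inequality holds for all states, even up to a constant factor. A further linear inequality does appear when one integrates over the order, and we determine its optimal constant. Section~\ref{sec:discussion} lists the cases that remain open.

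\section{Notation and definitions}

\textbf{Conventions.} Hilbert spaces are finite-dimensional, logarithms are natural, and $\Vert\cdot\Vert_p$ is the Schatten $p$-norm. Identity operators are implicit. \textit{All tripartite states are positive definite.} We write $\Str\equiv\{s\in\mathbb C:0<\re s<1\}$. The function
\begin{equation}
T(s)\equiv\tan(\pi s/2)
\end{equation}
maps $\Str$ conformally onto the right half-plane $\mathbb H$, and $(0,1)$ onto $(0,\infty)$. A \textit{finite Blaschke product} is a unimodular constant times finitely many factors $(\zeta-\zeta_0)/(\zeta+\overline{\zeta_0})$ with $\zeta_0\in\mathbb H$.

\bigskip

\textbf{Pairs and norms.} A \textit{pair} $(\mu,\sigma)$ on systems $AK$ consists of a density operator $\mu$ with $\mu_K>0$ and an operator $\sigma>0$. It is \textit{faithful} if $\mu>0$. We associate with it three operator-valued functions and three exponents:
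\begin{align}
Y_1(s)&\equiv\mu_K^{s/2}\sigma_K^{-s/2}\sigma^{s/2}\mu^{(1-s)/2},&\theta_1(s)&\equiv1/2,\\
Y_2(s)&\equiv\sigma_K^{-s/2}\sigma^{s/2}\mu^{(1-s)/2},&\theta_2(s)&\equiv(1-s)/2,\\
Y_3(s)&\equiv\mu_K^{s/2}\sigma_K^{-s/2}\sigma^{s/2}\mu^{1/2},&\theta_3(s)&\equiv(1+s)/2.
\end{align}
These are defined for $\re s<1$ and do not change when $\sigma$ is rescaled. For a faithful pair they are entire and bounded on vertical strips. For $x=\re s\in[-1,1]$, let
\begin{equation}
\Vert X\Vert_{1,s}\equiv\Vert X\Vert_2,\qquad\Vert X\Vert_{2,s}\equiv\Vert\widehat X\Vert_{2/(1-x)},\qquad\Vert X\Vert_{3,s}\equiv\Vert X\Vert_{2/(1+x)}.
\end{equation}
Here $\widehat X$ is obtained from $X$ by moving the $A$ part of the row index to the column index, so that $\widehat X\widehat X^\dag=\Tr_A\{XX^\dag\}$. This rearrangement is linear, preserves the Hilbert--Schmidt inner product, and commutes with left multiplication by operators on $K$. In all three cases, $\Vert\cdot\Vert_{k,s}$ is a Schatten norm with exponent $1/\theta_k(x)$.

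\bigskip

\textbf{Profiles.} For a faithful pair and real $s\in(-1,1)$, put
\begin{equation}
Q_k(s)\equiv\Vert Y_k(s)\Vert_{k,s}^2,\qquad J_k(s)\equiv-\frac1s\log Q_k(s).
\end{equation}
Quotients by $s$ are understood as limits at $s=0$. We regard a tripartite state as the faithful pair with $K=BC$, $\mu=\rho_{ABC}$, and $\sigma=\rho_{AC}\otimes I_B$. Then
\begin{equation}
J_1(1-\alpha)=I_\alpha(A;B|C)_{\rho|\rho},\quad J_2(1-\alpha)=I_\alpha(A;B|C)_\rho,\quad J_3\left(\tfrac{1-\alpha}{\alpha}\right)=\widetilde I_\alpha(A;B|C)_{\rho|\rho}.
\end{equation}
The middle equality is the Sibson identity \cite[Proposition~8]{BSW}. We also have $J_k(0)=I(A;B|C)_\rho$ for each $k$ \cite[Corollary~10, Theorem~11, Corollary~21]{BSW}. From now on we use the variable $s$. Positive values of $s$ correspond to orders below one.

\section{Constraints on the R\'enyi profiles}\label{sec:constraints}

In this section we derive the constraints that the profiles must satisfy.

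\subsection{Analytic continuation in the R\'enyi parameter}

The first lemma is the usual device from the proof of the Riesz--Thorin theorem (compare \cite{Beigi}). It allows us to apply scalar function theory, including the three-lines theorem, to the norms above.

\begin{lemma}\label{lem:norming}
Let $Y$ be an entire matrix-valued function that is bounded on $|\re s|\leq1$, let $k\in\{1,2,3\}$, and let $s_0\in(-1,1)$. There is an entire function $h$ such that $|h(s)|\leq\Vert Y(s)\Vert_{k,s}$ for $|\re s|\leq1$, with equality at $s_0$.
\end{lemma}

\begin{proof}
If $k=2$, replace $Y$ by $\widehat Y$. By duality of Schatten norms and the singular value decomposition, there are positive numbers $p_j$ summing to one and orthonormal families $\{u_j\}$, $\{v_j\}$ such that
\begin{equation}
h(s)\equiv\sum_jp_j^{1-\theta_k(s)}\langle v_j|Y(s)|u_j\rangle
\end{equation}
attains the norm at $s_0$. H\"older's inequality gives the bound at every other $s$.
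\end{proof}

\begin{lemma}\label{lem:basic}
For a faithful pair and $k\in\{1,2,3\}$, the following statements hold.
\begin{enumerate}
\item[(i)] $\Vert Y_k(s)\Vert_{k,s}\leq1$ when $\re s\in\{0,1\}$.
\item[(ii)] $0\leq J_k(t)\leq J_k(-t)$ for $t\in(0,1)$.
\item[(iii)] $Q_1$ has the entire extension $\Tr\{Y_1(\bar s)^\dag Y_1(s)\}$, whose modulus is at most one on $\Str$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\re s=0$, then $Y_k(s)$ equals $\mu^{1/2}$ up to unitary factors, and all three norms are the $2$-norm. If $\re s=1$, then $\mu^{(1-s)/2}$ is unitary, and $X=\sigma_K^{-s/2}\sigma^{s/2}$ satisfies $\Tr_A\{XX^\dag\}=I_K$. Hence $\Vert\widehat X\Vert_\infty=1$ and $\Vert\mu_K^{s/2}X\Vert_2=1$. This proves (i) for $k=1,2$, and the Cauchy--Schwarz inequality gives it for $k=3$.

By (i) and the maximum principle for a strip, the function $h$ that Lemma~\ref{lem:norming} assigns to $Y_k$ satisfies $|h|\leq1$ on $\Str$. Thus $Q_k(t)\leq1$. In the same way $\Vert Y_1(s)\Vert_2\leq1$ on $\Str$, which gives (iii). Finally, $Y_k(-t)^\dag Y_k(t)=\mu$ and $\theta_k(t)+\theta_k(-t)=1$. H\"older's inequality therefore yields $Q_k(t)Q_k(-t)\geq1$, which completes (ii).
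\end{proof}

For tripartite states, part (ii) is contained in \cite{BSW}.

\subsection{A hyperbolic form of monotonicity}

Let $\varphi$ be holomorphic on $\mathbb H$ with $|\varphi|\leq1$, and put $\lambda_\varphi\equiv(1-|\varphi|)/(1+|\varphi|)$. Then
\begin{equation}
\lambda_\varphi(x)\leq\max\{x/y,\,y/x\}\,\lambda_\varphi(y)\qquad(x,y>0).\label{eq:SP}
\end{equation}
This is trivial if $\varphi$ is a unimodular constant. Otherwise $-\log\lambda_\varphi$ is the hyperbolic distance from $0$ to $\varphi$ in the unit disk, while $|\log(x/y)|$ is the hyperbolic distance from $x$ to $y$ in $\mathbb H$. So \eqref{eq:SP} follows from the Schwarz--Pick lemma, which says that holomorphic maps do not increase hyperbolic distances \cite{Garnett}.

Define
\begin{equation}
\Phi(s,x)\equiv\frac{\tanh(sx/4)}{T(s)}\quad(s\neq0),\qquad\Phi(0,x)\equiv\frac{x}{2\pi}.
\end{equation}
This function is even in $s$ and increasing in $x$.

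\begin{theorem}\label{thm:hyp}
For every tripartite state, $k\in\{1,2,3\}$, $t\in(0,1)$, and $s\in(-1,1)$,
\begin{equation}
\Phi(t,J_k(t))\leq\max\left\{1,\frac{T(s)^2}{T(t)^2}\right\}\Phi(s,J_k(s)).\label{eq:two}
\end{equation}
In particular, $\Phi(t,J_k(t))$ is non-increasing on $[0,1)$, and
\begin{equation}
I(A;B|C)_\rho\geq2\pi\cot\left(\frac{\pi t}{2}\right)\tanh\left(\frac{tJ_k(t)}{4}\right).\label{eq:ssa}
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $s>0$. Take $h$ from Lemma~\ref{lem:norming} with $Y=Y_k$ and $s_0=s$, and let $\varphi=h\circ T^{-1}$. We have $|\varphi|\leq1$ and
\begin{equation}
\tanh\left(\frac{tJ_k(t)}4\right)=\frac{1-\sqrt{Q_k(t)}}{1+\sqrt{Q_k(t)}}\leq\lambda_\varphi(T(t)),
\end{equation}
with equality when $t=s$. Applying \eqref{eq:SP} with $x=T(t)$ and $y=T(s)$ gives \eqref{eq:two}. The case $s=0$ follows by continuity. The case $s<0$ follows from $J_k(|s|)\leq J_k(s)$.
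\end{proof}

\section{States with a prescribed R\'enyi profile}\label{sec:realize}

We now show that Lemma~\ref{lem:basic} contains all of the constraints on limits of the profiles $J_1$.

\begin{definition}
A continuous function $f:(-1,1)\to\mathbb R$ is admissible if
\begin{enumerate}
\item[(a)] $e^{-sf(s)}$ extends from $(0,1)$ to a holomorphic function on $\Str$ of modulus at most one, and
\item[(b)] $f(t)\leq f(-t)$ for all $t\in(0,1)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
A continuous function $f:(-1,1)\to\mathbb R$ is a locally uniform limit of profiles $J_1$ of tripartite states if and only if it is admissible. If $f$ is admissible, the states can be chosen to be classical on $B$ and such that $J_2$ and $J_3$ also converge pointwise to $f$.
\end{theorem}

For the proof, fix $r\in(0,1)$. We call a continuous function $f$ on $[-r,r]$ \textit{attainable} if there is a sequence of tripartite states, classical on $B$, along which
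\begin{equation}
J_1(s)\to f(s),\qquad sJ_2(s)\to sf(s),\qquad sJ_3(s)\to sf(s)\label{eq:attain}
\end{equation}
uniformly on $[-r,r]$. Uniform limits of attainable functions are attainable. The following observation will take care of the point $s=0$.

\begin{remark}\label{rem:vitali}
Let $q_n\to q$ uniformly on $[-r,r]$, where all of these functions are positive and continuous and $q_n(0)=1$. Suppose that the $q_n$ have uniformly bounded holomorphic extensions to a fixed disk about $0$. By Vitali's theorem, the extensions converge uniformly on a smaller disk. Hence $(q_n(s)-1)/s$ converges uniformly on $[-r,r]$, and so $s^{-1}\log q_n(s)\to s^{-1}\log q(s)$ uniformly there.
\end{remark}

\subsection{From pairs to tripartite states}

We first show that it is enough to construct faithful pairs. We use the convex-split state of Anshu, Devabathini, and Jain \cite{ADJ}, with system $B$ recording the position of the distinguished tensor factor.

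\begin{proposition}\label{prop:split}
Let $\mu$ and $\sigma$ be positive definite states on $AC$, regarded as a pair with $K=C$, and suppose that $m^{-1}\sigma\leq\mu\leq m\sigma$. Define a state on $A^nBC^n$ by
\begin{equation}
\rho\equiv\frac1n\sum_{j=1}^n|j\rangle\langle j|_B\otimes\mu_j,\qquad\mu_j\equiv\sigma^{\otimes(j-1)}\otimes\mu\otimes\sigma^{\otimes(n-j)}.
\end{equation}
Then for $k\in\{1,2,3\}$ and $s\in(-1,1)$,
\begin{equation}
\left|\sqrt{Q_k^\rho(s)}-\sqrt{Q_k^{\mu,\sigma}(s)}\right|\leq2m^2\,|s|\,n^{-(1-|s|)/2}.\label{eq:split}
\end{equation}
Consequently, $f$ is attainable whenever \eqref{eq:attain} holds along a sequence of faithful pairs.
\end{proposition}

\begin{proof}
Put $\bar\mu\equiv\frac1n\sum_j\mu_j$, $\Sigma\equiv\sigma^{\otimes n}$, and $z\equiv s/2$. A prime denotes the marginal on $C^n$. The operator $Y_k^\rho(s)$ is block diagonal in $B$, with blocks $n^{-\theta_k(s)}Y_k^{\mu_j,\bar\mu}(s)$. These blocks differ only by permutations of the tensor factors, so $Q_k^\rho=Q_k^{\mu_1,\bar\mu}$. Since $Q_k$ is multiplicative and $Q_k^{\sigma,\sigma}=1$, we also have $Q_k^{\mu,\sigma}=Q_k^{\mu_1,\Sigma}$. It therefore suffices to bound $E_k\equiv Y_k^{\mu_1,\bar\mu}-Y_k^{\mu_1,\Sigma}$. Explicitly,
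\begin{equation}
E_1=Z\mu_1^{1/2},\qquad E_2=(\mu_1')^{-z}E_1,\qquad E_3=Z\mu_1^{1/2+z},
\end{equation}
where
\begin{equation}
Z\equiv(\mu_1')^z\left[(\bar\mu')^{-z}\bar\mu^z-(\Sigma')^{-z}\Sigma^z\right]\mu_1^{-z}.
\end{equation}

We begin with the lines $\re s=\pm1$. Each of $\mu_1,\bar\mu,\Sigma$ is at most $m^2$ times each of the others, and the same holds for their marginals. Hence $\Vert P^zP_0^{-z}\Vert_\infty\leq m$ for any two such operators $P,P_0$ on the same systems, and so $\Vert Z\Vert_\infty\leq2m^2$. This gives
\begin{equation}
\Vert E_k(s)\Vert_{k,s}\leq2m^2\qquad(\re s=\pm1)\label{eq:outer}
\end{equation}
for $k=1,3$. For $k=2$, the bound follows from Lemma~\ref{lem:basic}(i) when $\re s=1$. When $\re s=-1$, it follows from $\Vert\widehat{E_2}\Vert_1\leq\Vert(\mu_1')^{1/2}\Vert_2\Vert E_1\Vert_2$.

Now let $s=it$ with $t$ real. The three norms $\Vert E_k(it)\Vert_{k,it}$ coincide. Consider the unitaries $R\equiv\bar\mu^z\Sigma^{-z}$ and $R'\equiv(\bar\mu')^z(\Sigma')^{-z}$. Since $\Sigma^z\mu_1\Sigma^{-z}\leq m\Sigma$, we have
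\begin{equation}
\Vert E_1(it)\Vert_2=\Vert(R-R')\Sigma^z\mu_1^{1/2}\Vert_2\leq\sqrt m\left[\Vert(R-I)\Sigma^{1/2}\Vert_2+\Vert(R'-I)(\Sigma')^{1/2}\Vert_2\right].
\end{equation}
For $y>0$ we have $|y^{it/2}-1|^2\leq\frac{t^2}4\log^2y\leq\frac{t^2}{4}(y+y^{-1}-2)$. Expanding in eigenbases of $\bar\mu$ and $\Sigma$, we obtain
\begin{align}
\Vert(R-I)\Sigma^{1/2}\Vert_2^2&\leq\frac{t^2}4\Tr\{(\Sigma-\bar\mu)^2\bar\mu^{-1}\}\leq\frac{mt^2}4\Tr\{(\Sigma-\bar\mu)^2\Sigma^{-1}\}\\
&=\frac{mt^2}{4n}\left(\Tr\{\mu^2\sigma^{-1}\}-1\right)\leq\frac{m^2t^2}{4n}.
\end{align}
The equality holds because $\Tr\{\mu_j\mu_l\Sigma^{-1}\}=1$ for $j\neq l$. The same estimate applies to $R'$, so that
\begin{equation}
\Vert E_k(it)\Vert_{k,it}\leq m^{3/2}|t|\,n^{-1/2}.\label{eq:inner}
\end{equation}
The function $E_k(s)/s$ is entire and bounded on $|\re s|\leq1$. Lemma~\ref{lem:norming} and the three-lines theorem, applied to it with \eqref{eq:outer} and \eqref{eq:inner}, give \eqref{eq:split}. The last assertion follows because $Q_k^{\mu,\sigma}$ is bounded away from zero on $[-r,r]$.
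\end{proof}

\subsection{From Laurent polynomials to pairs}

The next construction uses a ladder of equally spaced levels. Conjugating a polynomial in the shift by a power of the Gibbs operator rescales its argument, and a wide uniform superposition of levels is almost invariant under shifts. Such superpositions are familiar from catalytic coherence \cite{Aberg}. Bounded analytic functions on a strip play a related role in the work of Longo and Witten \cite{LW}.

Suppose that $a$ and $c$ are Laurent polynomials with $|a|^2+|c|^2=1$ on the unit circle. By analytic continuation,
\begin{equation}
a(w)\overline{a(1/\bar w)}+c(w)\overline{c(1/\bar w)}=1\qquad(w\neq0).\label{eq:ac}
\end{equation}
In particular, $a$ and $c$ have no common zero in $\mathbb C\setminus\{0\}$.

\begin{proposition}\label{prop:ladder}
Let $a,c$ be as above, let $\tau>0$, and put
\begin{equation}
q(s)\equiv|a(e^{-\tau s})|^2+|c(e^{-\tau s})|^2,\qquad M\equiv\max_{|w|=e^{-\tau}}|a(w)|+\max_{|w|=e^{-\tau}}|c(w)|.
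\end{equation}
If $0<\kappa<M^{-2}$, then $-\log\kappa-s^{-1}\log q(s)$ is attainable.
\end{proposition}

\begin{proof}
\textit{The ladder.} Define $\mathbb C^2$-valued Laurent polynomials
\begin{equation}
F_1(w)\equiv(a(w),c(w)),\qquad F_2(w)\equiv\left(-\overline{c(\bar w)},\overline{a(\bar w)}\right).
\end{equation}
Both are unit vectors when $|w|=1$. At $w=e^{-\tau s}$ with $s$ real, they are orthogonal and have squared norm $q(s)$. Choose $N\geq1$ such that only powers $w^l$ with $|l|\leq N$ occur. For a large integer $L$, consider the following subspaces of $L^2$ of the unit circle, in which the monomials are orthonormal:
\begin{equation}
\mathcal H_0\equiv\operatorname{span}\{w^l:1\leq l\leq L\},\qquad\mathcal H\equiv\operatorname{span}\{w^l:1-N\leq l\leq L+N\}.
\end{equation}
Let $\mathcal H_K\equiv\mathbb C^2\otimes\mathcal H$. On each of these three spaces, let $\Gamma$ multiply $w^l$ by $e^{2\tau l}$. Multiplication by $F_j$ is an isometry $V_j:\mathcal H_0\to\mathcal H_K$, and
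\begin{equation}
V_j(s)\equiv\Gamma^{-s/2}V_j\Gamma^{s/2}\quad\text{is multiplication by }F_j(e^{-\tau s}w).\label{eq:mult}
\end{equation}
The matrix with columns $F_1,F_2$ has norm at most $M$ on $|w|=e^{-\tau}$, as one sees by separating its diagonal and off-diagonal parts. Hence $\sum_jV_j(1)V_j(1)^\dag\leq M^2I$, which means that $\sum_jV_j\Gamma V_j^\dag\leq M^2\Gamma$.

\textit{The operator $\sigma$.} Let $A$ have dimension four and put $\delta\equiv(1-\kappa M^2)/2$. With blocks indexed by a basis of $A$, define
\begin{equation}
\sigma\equiv\sigma_1\oplus\sigma_2\oplus\delta\Gamma\oplus(\Gamma-\sigma_1-\sigma_2-\delta\Gamma),\qquad\sigma_j\equiv\kappa V_j\Gamma V_j^\dag+\nu(I-V_jV_j^\dag).
\end{equation}
The last block is at least $\delta\Gamma-2\nu I$, so $\sigma>0$ if we take $\nu>0$ small enough. We have $\sigma_K=\Gamma$ and
\begin{equation}
\sigma_K^{-s/2}\sigma_j^{s/2}V_j=\kappa^{s/2}V_j(s).\label{eq:cocycle}
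\end{equation}

\textit{The state $\mu$.} Let $\psi\equiv L^{-1/2}\sum_{l=1}^Lw^l$, $v_j(s)\equiv V_j(s)\psi$, and $v_j\equiv v_j(0)$. The space $W\equiv\operatorname{span}\{w^l\psi:|l|\leq N\}$ has dimension $2N+1$, and $\Vert w^l\psi-\psi\Vert^2=2|l|/L$. By \eqref{eq:mult}, the vector $v_j(s)-F_j(e^{-\tau s})\otimes\psi$ lies in $\mathbb C^2\otimes W$ and has norm $O(L^{-1/2})$, uniformly for $|s|\leq1$.

Let $\gamma$ be the state on $\mathcal H$ with eigenvalue $1-L^{-1/2}$ on $\psi$, eigenvalue $L^{-1/2}/(4N)$ on the orthogonal complement of $\psi$ in $W$, and the remaining weight spread uniformly over $W^\perp$. Put $\mu_K\equiv\frac12I_2\otimes\gamma$. For $|z|\leq1/2$, the restriction of $\gamma^z$ to $W$ has norm $O(L^{1/4})$. Therefore
\begin{equation}
(2\mu_K)^zv_j(s)=F_j(e^{-\tau s})\otimes\psi+O(L^{-1/4})\qquad(|z|\leq1/2,\ |s|\leq1).\label{eq:approx}
\end{equation}
In particular, the vectors $\xi_j\equiv(2\mu_K)^{-1/2}v_j$ are asymptotically orthonormal, so $p\equiv\Vert\xi_1\xi_1^\dag+\xi_2\xi_2^\dag\Vert_\infty^{-1}$ tends to one as $L\to\infty$. The operator $\omega\equiv\mu_K-\frac p2\sum_jv_jv_j^\dag$ satisfies $0\leq\omega\leq\mu_K$ and $\Tr\omega=1-p$. We define
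\begin{equation}
\mu\equiv\tfrac p2v_1v_1^\dag\oplus\tfrac p2v_2v_2^\dag\oplus\omega\oplus0.
\end{equation}
This is a state with marginal $\mu_K$.

\textit{The profile.} Let $|s|\leq r$ and $x=\re s$. Each $Y_k(s)$ is block diagonal with fourth block zero. For $k=1,2,3$, its third block is $\delta^{s/2}$ times
\begin{equation}
\mu_K^{s/2}\omega^{(1-s)/2},\qquad\omega^{(1-s)/2},\qquad\mu_K^{s/2}\omega^{1/2},
\end{equation}
respectively. Each of these has Schatten norm at most $(\Tr\omega)^{(1-|x|)/2}$ for the exponent $1/\theta_k(x)$. This is immediate for $k=2$. For $k=1,3$, it follows from H\"older's inequality if $x\geq0$. If $x<0$, it follows from $\Vert\mu_K^{x/2}\omega^{-x/2}\Vert_\infty\leq1$, which holds because $y\mapsto y^{|x|}$ is operator monotone. Thus the third block tends to zero uniformly.

By \eqref{eq:cocycle} and \eqref{eq:approx}, the first two blocks are
\begin{equation}
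\kappa^{s/2}\,2^{-\theta_k(s)}\left(F_j(e^{-\tau s})\otimes\psi+o(1)\right)v_j^\dag,\qquad j=1,2,
\end{equation}
uniformly for $|s|\leq r$. The error in each block has rank one, so it tends to zero in all of our norms. For real $s$, the leading term has two nonzero singular values, both equal to $\kappa^{s/2}2^{-\theta_k(s)}\sqrt{q(s)}$. This remains true after the rearrangement $X\mapsto\widehat X$, because $F_1(e^{-\tau s})$ and $F_2(e^{-\tau s})$ are orthogonal. We conclude that
\begin{equation}
Q_k(s)\to\kappa^sq(s)\quad\text{uniformly on }[-r,r],\qquad k=1,2,3,
\end{equation}
and that $\Vert Y_1(s)\Vert_2$ is bounded on $|s|\leq r$ independently of $L$.

To make the pair faithful, we mix $\mu$ with a small multiple of $I_A\otimes\mu_K$. For fixed $L$, $Y_k(s)$ is jointly continuous in $s$ and the mixing weight on $|s|\leq r$, so both conclusions persist if the weight is small enough. Remark~\ref{rem:vitali}, applied to the extension of $Q_1$ from Lemma~\ref{lem:basic}, now gives \eqref{eq:attain}. Proposition~\ref{prop:split} completes the proof.
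\end{proof}

\subsection{From admissible functions to Laurent polynomials}

It remains to show that the functions in Proposition~\ref{prop:ladder} approximate every admissible function. The next lemma handles the orders below one.

\begin{lemma}\label{lem:periodic}
Let $f$ be admissible and $\eps>0$. There are $\tau>0$ and a meromorphic function $g$ on $\mathbb C\setminus\{0\}$ such that $|g|\leq1$ on $e^{-\tau}\leq|w|\leq1$, $|g|=1$ on the unit circle, and
\begin{equation}
f_g(s)\equiv-\frac2s\log|g(e^{-\tau s})|
\end{equation}
satisfies $|f_g-f|\leq\eps$ on $[0,r]$.
\end{lemma}

We prove Lemma~\ref{lem:periodic} in Appendix~\ref{app:blaschke}. The orders above one are handled by two classical theorems.

The first is Mergelyan's theorem, combined with Runge's \cite[Chapter~II]{Gamelin}. Suppose that the complement of a compact set in the Riemann sphere has two components, one containing $0$ and the other $\infty$. Then every function that is continuous on the set and holomorphic in its interior is a uniform limit of Laurent polynomials.

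The second is the Fej\'er--Riesz theorem. A strictly positive trigonometric polynomial equals $|c|^2$ on the unit circle for some polynomial $c$ without zeros in the closed unit disk. We use it to complete $a$ to a unit vector $(a,c)$, as is done in quantum signal processing \cite{MW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Lemma~\ref{lem:basic} and Montel's theorem. For sufficiency, we show that an admissible $f$ is attainable for each $r\in(0,1)$. A diagonal sequence with $r\to1$ then has the required properties. Convergence of $J_2$ and $J_3$ at $s=0$ holds because $J_1(0)=J_2(0)=J_3(0)$.

Take $g$ from Lemma~\ref{lem:periodic}. Reflection in the unit circle gives $g(w)\overline{g(1/\bar w)}=1$, so $f_g$ is even and continuous on $[-r,r]$. By condition (b), $f$ is a uniform limit of functions $f_g+d$, where $d\geq0$ is continuous and vanishes on $[-\eta,r]$ for some $\eta\in(0,r)$. It suffices to attain one such function. After decreasing $\eta$, we may assume that $g$ has no pole on the annulus $\Omega\equiv\{e^{-\tau}\leq|w|\leq e^{\tau\eta}\}$. Write
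\begin{equation}
q_*(s)\equiv e^{-s(f_g(s)+d(s))}=|g(e^{-\tau s})|^2+u(s)^2,
\end{equation}
where $u\geq0$ is continuous and vanishes on $[-\eta,r]$.

Fix $\eps\in(0,1)$. Define $a_\eps\equiv\sqrt{1-\eps^2}\,g$ on $\Omega$, and extend it continuously to the segment $[1,e^{\tau r}]$ by
\begin{equation}
a_\eps(e^{-\tau s})\equiv\sqrt{1-\eps^2}\,g(e^{-\tau s})\,(1-\eps u(s)),\qquad-r\leq s\leq0.
\end{equation}
By Mergelyan's theorem, there are Laurent polynomials $a_n$ that converge to $a_\eps$ uniformly on $\Omega\cup[1,e^{\tau r}]$. On the unit circle, $1-|a_n|^2\to\eps^2$. For large $n$, let $c_n$ be the Fej\'er--Riesz factor of $1-|a_n|^2$. The maximum principle, applied to $c_n$ and $1/c_n$, shows that $|c_n|\to\eps$ uniformly on the closed unit disk.

Outside the disk, \eqref{eq:ac} gives
\begin{equation}
|c_n(w)|=\frac{\big|1-a_n(w)\overline{a_n(1/\bar w)}\big|}{|c_n(1/\bar w)|}.
\end{equation}
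Hence the $c_n$ are uniformly bounded on $\Omega$, and uniformly for $s\in[-r,0]$,
\begin{equation}
|c_n(e^{-\tau s})|\to\frac{1-(1-\eps^2)(1-\eps u(s))}{\eps}=\eps+(1-\eps^2)u(s).
\end{equation}
The functions $q_n(s)\equiv|a_n(e^{-\tau s})|^2+|c_n(e^{-\tau s})|^2$ therefore converge uniformly on $[-r,r]$ to
\begin{equation}
q_\eps(s)\equiv(1-\eps^2)(1-\eps u(s))^2|g(e^{-\tau s})|^2+\left(\eps+(1-\eps^2)u(s)\right)^2.
\end{equation}
Remark~\ref{rem:vitali} applies, with the extensions $a_n(w)\overline{a_n(\bar w)}+c_n(w)\overline{c_n(\bar w)}$ at $w=e^{-\tau s}$. For large $n$, Proposition~\ref{prop:ladder} allows $\kappa=(1+2\eps)^{-2}$. Thus $2\log(1+2\eps)-s^{-1}\log q_\eps(s)$ is attainable.

Finally, let $\eps\to0$. Then $q_\eps\to q_*$ uniformly. Remark~\ref{rem:vitali} applies again, because $u$ vanishes near $0$. This shows that $f_g+d$ is attainable.
\end{proof}

\begin{remark}
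Lemma~\ref{lem:basic} holds for all faithful pairs. The admissible functions are therefore also the locally uniform limits of the Petz-type R\'enyi relative entropy differences of \cite{SBW}, for positive definite operators and partial trace channels.
\end{remark}

\section{Inequalities between different R\'enyi orders}\label{sec:inequalities}

In this section we apply Theorem~\ref{thm:main} to three kinds of admissible functions.

First, if $b$ is a finite Blaschke product without real zeros, then
\begin{equation}
s\mapsto-\frac2s\log|b(T(s))|\label{eq:fb}
\end{equation}
is even and admissible. The extension required in (a) is $b(\zeta)\overline{b(\bar\zeta)}$ with $\zeta=T(s)$.

Second, for $x,\eps>0$ and $m\geq0$, the function $G(\zeta)\equiv2\pi/(x\zeta)+m+i\eps$ has positive real part on $\mathbb H$. Hence the even extension of
\begin{equation}
s\mapsto-\frac2s\log\left|\frac{G(T(s))-1}{G(T(s))+1}\right|\qquad(s>0)\label{eq:fG}
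\end{equation}
is admissible. Its value at $0$ is $x$.

Third, admissibility is preserved when we add a non-negative continuous function that vanishes on $[0,1)$. We refer to this as adding a bump.

\subsection{Joint values at two orders}

\begin{corollary}\label{cor:two}
Let $k\in\{1,2,3\}$ and $-1<s_1<s_2<1$. The closure of the set of points $(J_k(s_1),J_k(s_2))$, over all tripartite states, consists of those $(x_1,x_2)\in[0,\infty)^2$ that satisfy
\begin{equation}
\Phi(s_i,x_i)\leq\max\left\{1,\frac{T(s_j)^2}{T(s_i)^2}\right\}\Phi(s_j,x_j)\qquad\text{whenever }s_i>0\text{ and }j\neq i.\label{eq:region}
\end{equation}
\end{corollary}

\begin{proof}
Necessity follows from Lemma~\ref{lem:basic} and Theorem~\ref{thm:hyp}. For sufficiency, it is enough to approximate $(x_1,x_2)$ by values of admissible functions. Put $\lambda_i\equiv\tanh(s_ix_i/4)$.

Suppose that $s_1>0$. If one $x_i$ vanishes, then both do, and we take $f=0$. Otherwise \eqref{eq:region} says that $\lambda_i=mT(s_i)^\vartheta$ for $i=1,2$, with some $m>0$ and $\vartheta\in[-1,1]$. The function $\varphi(\zeta)=(1-m\zeta^\vartheta)/(1+m\zeta^\vartheta)$ is bounded by one on $\mathbb H$ and satisfies $|\varphi(T(s_i))|^2=e^{-s_ix_i}$. By Carath\'eodory's theorem, every holomorphic function bounded by one is a locally uniform limit of finite Blaschke products \cite[Theorem~I.2.1]{Garnett}. We move their zeros slightly off the real axis and use \eqref{eq:fb}.

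Suppose that $s_1=0$. By density we may assume that $x_1,x_2>0$. Use \eqref{eq:fG} with $x=x_1$ and $m=1/\lambda_2-2\pi/(x_1T(s_2))$, which is non-negative by \eqref{eq:region}. Then let $\eps\to0$.

Suppose that $s_1<0\leq s_2$. Since a bump can raise the value at $s_1$, it suffices to find even admissible functions whose values at $(|s_1|,s_2)$ approach $(y,x_2)$ for some $y\in[0,x_1]$. If $|s_1|=s_2$, take the constant $x_2$. If $s_2=0$, the second case permits $y=0$. Otherwise, lower $x_1$ to the value $y$ at which the inequality in \eqref{eq:region} with $i=2$ becomes an equality. Both inequalities of the first case then hold at $|s_1|$ and $s_2$.

If $s_2<0$, add two bumps to $f=0$.
\end{proof}

The case $s_1=0$ exhibits a threshold. For $t\in(0,1)$ and $x\geq0$,
\begin{equation}
\sup\left\{J_k(t):I(A;B|C)_\rho\leq x\right\}=
\begin{cases}
\dfrac4t\artanh\left(\dfrac{x}{2\pi}\tan\dfrac{\pi t}2\right)&\text{if }x<2\pi\cot\dfrac{\pi t}2,\\[8pt]
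+\infty&\text{otherwise.}
\end{cases}
\end{equation}
For the Petz-type quantities at $\alpha=1/2$, the threshold is $2\pi$ nats. For two distinct orders that are both at least one, the closure is the whole quadrant. For instance, $I(A;B|C)_\rho$ can be arbitrarily large while $I_{3/2}(A;B|C)_{\rho|\rho}$ is arbitrarily small.

\subsection{Linear inequalities}

\begin{corollary}\label{cor:linear}
Let $k\in\{1,2,3\}$, and let $(c_s)_{s\in(-1,1)}$ be real numbers, of which finitely many are nonzero. The inequality $\sum_sc_sJ_k(s)\geq0$ holds for all tripartite states if and only if it is a non-negative combination of the inequalities $J_k(t)\geq0$ and $J_k(-t)\geq J_k(t)$ with $t\in[0,1)$.
\end{corollary}

\begin{proof}
Those inequalities hold by Lemma~\ref{lem:basic}. Conversely, a valid inequality extends to all admissible functions by Theorem~\ref{thm:main}. Let $t>0$. A narrow bump at $-t$ shows that $c_{-t}\geq0$. Next, take \eqref{eq:fb} with a single zero at $T(t)+i\eps$. As $\eps\to0$, this function diverges at $\pm t$ and stays bounded at each other point, so $c_t+c_{-t}\geq0$. As $m\to\infty$, the function \eqref{eq:fG} tends to zero at every $s\neq0$, so $c_0\geq0$. Now write
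\begin{equation}
\sum_sc_sJ_k(s)=c_0J_k(0)+\sum_{t>0}\Big[(c_t+c_{-t})J_k(t)+c_{-t}\big(J_k(-t)-J_k(t)\big)\Big].\qedhere
\end{equation}
\end{proof}

The peaks used in this proof are logarithmic, and hence integrable. This leaves room for linear inequalities involving a continuum of orders. The following one is obtained by the Poisson integral method of \cite{JRSWW}, applied to a slit strip so that only real orders appear.

\begin{theorem}\label{thm:average}
Let $k\in\{1,2,3\}$ and $t\in(0,1)$. For $y\geq0$, define $s_y\in[t,1)$ by $T(s_y)=T(t)\cosh y$. Every tripartite state satisfies
\begin{equation}
I(A;B|C)_\rho\geq\cot\left(\frac{\pi t}2\right)\int_0^\infty\frac{s_yJ_k(s_y)}{\cosh^2y}\,dy,\label{eq:average}
\end{equation}
and the constant $\cot(\pi t/2)$ cannot be increased.
\end{theorem}

\begin{proof}
The map $\chi(z)\equiv T^{-1}\big(T(t)\sin(\pi z/2)\big)$ sends $\Str$ into itself. It extends continuously to the line $\re z=1$, where $\chi(1\pm2iy/\pi)=s_y$. For $x\in(0,1)$, take $h$ from Lemma~\ref{lem:norming} with $Y=Y_k$ and $s_0=\chi(x)$. The function $\log|h\circ\chi|$ is subharmonic and non-positive on $\Str$. Its value at $x$ is therefore at most its Poisson integral over the line $\re z=1$. Since $|h|^2\leq Q_k$ on $(0,1)$, with equality at $\chi(x)$, this gives
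\begin{equation}
\chi(x)J_k(\chi(x))\geq\frac2\pi\int_0^\infty\frac{\sin\pi x}{\cosh2y+\cos\pi x}\,s_yJ_k(s_y)\,dy.
\end{equation}
Divide by $x$ and let $x\to0$. Since $\chi(x)/x\to T(t)$, Fatou's lemma yields \eqref{eq:average}.

Suppose that the inequality holds with a constant $c$ in place of $\cot(\pi t/2)$. By Theorem~\ref{thm:main} and Fatou's lemma, it then holds for every admissible function. Let $f$ be the function \eqref{eq:fb} with a single zero at $R+i$, so that
\begin{equation}
sf(s)=\log\left(1+\frac{4RT(s)}{(T(s)-R)^2+1}\right).
\end{equation}
As $R\to\infty$, we have $Rf(0)\to2\pi$ and $Rs_yf(s_y)\to4T(t)\cosh y$. Another application of Fatou's lemma gives
\begin{equation}
2\pi\geq4cT(t)\int_0^\infty\frac{dy}{\cosh y}=2\pi cT(t).\qedhere
\end{equation}
\end{proof}

Both sides of \eqref{eq:average} are additive on tensor products. Unlike \eqref{eq:ssa}, this bound therefore keeps its strength on many copies of a state.

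\section{Discussion}\label{sec:discussion}

We have determined the closure of the set of profiles of $I_\alpha(A;B|C)_{\rho|\rho}$ on $(0,2)$, over positive definite states of all finite dimensions. It is described by bounded analyticity below $\alpha=1$ and one reflection inequality across $\alpha=1$. Complex interpolation has so far served as a way of proving inequalities for this quantity. Theorem~\ref{thm:main} shows that the analytic information on which it relies, together with the reflection inequality, accounts for every dimension-independent constraint on the profile that is stable under locally uniform limits.

Several cases remain open. For the quantities \eqref{eq:I2} and \eqref{eq:I3}, we have shown that all admissible functions occur as pointwise limits and have settled the constraints on two orders, but we have not determined the full closure. We have not treated the endpoints $s=\pm1$, Petz-type orders above two, the other operator orderings of \cite{BSW}, or the doubly optimized sandwiched quantity of \cite[Definition~19]{BSW}. It would also be interesting to know how the profiles of $I_\alpha(A;B|C)$ and $I_\alpha(B;A|C)$ constrain each other.

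Finally, our construction takes several successive limits and gives no useful bound on the dimension. One could ask how large the systems must be in order to approach equality in \eqref{eq:ssa}, and which further constraints hold in a fixed dimension.

\appendix

\section{Approximation by periodic Blaschke products}\label{app:blaschke}

This appendix proves Lemma~\ref{lem:periodic}. We first approximate $f$ using a finite Blaschke product, taking care to preserve the value $f(0)$. We then make the product periodic.

We use two classical facts \cite{Garnett,Shapiro}. The first is the Julia--Carath\'eodory theorem. Suppose that $\varphi$ is holomorphic on $\mathbb H$ with $|\varphi|<1$, and that $(1-|\varphi(x)|)/x$ has a finite limit $\ell$ as $x\searrow0$. Then $\ell>0$, and after multiplying $\varphi$ by a unimodular constant we have $(1-\varphi(x))/x\to\ell$. The second is the Herglotz representation. A holomorphic function $G$ on $\mathbb H$ with positive real part has the form
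\begin{equation}
G(\zeta)=iy_0+\int_{\mathbb R\cup\{\infty\}}\frac{1-iy\zeta}{\zeta-iy}\,d\nu(y),\label{eq:herglotz}
\end{equation}
where $y_0$ is real, $\nu$ is a finite positive measure, and $\nu(\{0\})=\lim_{x\searrow0}xG(x)$.

\bigskip

\textit{Factorization.} Let $Q$ be the extension of $e^{-sf(s)}$, regarded as a function of $\zeta=T(s)\in\mathbb H$. It is positive on the real axis, so its zeros are non-real and come in conjugate pairs. Let $P$ be the Blaschke product, possibly infinite, of its zeros with positive imaginary part. Then $Q(\zeta)/\big(P(\zeta)\overline{P(\bar\zeta)}\big)$ has no zeros and has modulus at most one. Let $\varphi$ be $P$ times a holomorphic square root of this quotient. We have $|\varphi|\leq1$ on $\mathbb H$ and $|\varphi|^2=Q$ on $(0,\infty)$.

\bigskip

\textit{Finite Blaschke products.} We claim that there are finite Blaschke products $b_n$ such that
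\begin{equation}
-\frac2s\log|b_n(T(s))|\to f(s)\quad\text{uniformly on }[0,r].\label{eq:bn}
\end{equation}
If $\varphi$ is constant, then $f=0$ on $[0,1)$ and we take $b_n=1$. Otherwise $|\varphi|<1$ and $(1-|\varphi(x)|)/x\to f(0)/\pi$. Normalize $\varphi$ as in the Julia--Carath\'eodory theorem. Then $G\equiv(1+\varphi)/(1-\varphi)$ has a representation \eqref{eq:herglotz} with $\nu(\{0\})=2\pi/f(0)$.

Approximate $\nu$ weakly by finitely supported measures with the same mass at $0$, and let $G_n$ be the corresponding functions. They are rational, have positive real part on $\mathbb H$, and are purely imaginary on the imaginary axis away from their poles. Thus $b_n\equiv(G_n-1)/(G_n+1)$ is a finite Blaschke product. We have $b_n\to\varphi$ pointwise on $\mathbb H$, and $b_n(x)=1-xf(0)/\pi+O(x^2)$ for each $n$.

By \eqref{eq:SP}, the functions $\lambda_{b_n}(x)/x$ are non-increasing. They converge pointwise on $[0,\infty)$ to the continuous function $\lambda_\varphi(x)/x$; at $x=0$ they all equal $f(0)/2\pi$. Monotone functions that converge pointwise to a continuous limit converge uniformly on compact intervals. The left side of \eqref{eq:bn} equals $(4/s)\artanh\lambda_{b_n}(T(s))$, and $\lambda_\varphi<1$ on $[0,T(r)]$. This proves the claim.

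\bigskip

\textit{Periodization.} Fix a large $n$ and put $\beta(s)\equiv b_n(T(s))$. This function is meromorphic on $\mathbb C$, is bounded by one on the closure of $\Str$, and is unimodular on the imaginary axis. As $\operatorname{Im}s\to\pm\infty$, it tends to the unimodular numbers $\beta_\pm\equiv b_n(\pm i)$, exponentially fast and uniformly in $\re s$. Choose $\vartheta\in[0,2\pi)$ with $e^{i\vartheta}=\beta_+/\beta_-$. For $R>0$, define
\begin{equation}
\beta_R(s)\equiv e^{-\vartheta s/R}\,\beta(s)\prod_{j=1}^\infty\frac{\beta(s+ijR)\,\beta(s-ijR)}{\beta_+\beta_-}.
\end{equation}
The product converges to a meromorphic function, which is again bounded by one on the closure of $\Str$ and unimodular on the imaginary axis. Telescoping gives
\begin{equation}
\beta_R(s+iR)=e^{-i\vartheta}\,\frac{\beta_+}{\beta_-}\,\beta_R(s)=\beta_R(s).
\end{equation}
Hence $\beta_R(s)=g(e^{-\tau s})$, where $\tau=2\pi/R$ and $g$ is meromorphic on $\mathbb C\setminus\{0\}$.

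As $R\to\infty$, the ratio $\beta_R/\beta$ tends to one uniformly on $|s|\leq1$, and it has modulus one at $s=0$. By Remark~\ref{rem:vitali}, $s^{-1}\log|\beta_R(s)/\beta(s)|\to0$ uniformly on $[0,r]$. Together with \eqref{eq:bn}, this shows that $g$ has the required properties when $n$ and then $R$ are large enough. \qed

\begin{thebibliography}{99}

\bibitem{Aberg} J.~\AA berg. Catalytic coherence. \textit{Physical Review Letters}, 113:150402, 2014.

\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain. Quantum communication using coherent rejection sampling. \textit{Physical Review Letters}, 119:120506, 2017.

\bibitem{Beigi} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \textit{Journal of Mathematical Physics}, 54:122202, 2013.

\bibitem{BSW} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde. R\'enyi generalizations of the conditional quantum mutual information. \textit{Journal of Mathematical Physics}, 56:022205, 2015. arXiv:1403.6102.

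\bibitem{Bh} S.~Bhattacharya. Approximate recoverability and the quantum data processing inequality. 2023. arXiv:2309.02074.

\bibitem{CV} E.~A. Carlen and A.~Vershynina. Recovery map stability for the data processing inequality. 2017. arXiv:1710.02409.

\bibitem{DW} F.~Dupuis and M.~M. Wilde. Swiveled R\'enyi entropies. \textit{Quantum Information Processing}, 15:1309--1345, 2016. arXiv:1506.00981.

\bibitem{FR} O.~Fawzi and R.~Renner. Quantum conditional mutual information and approximate Markov chains. \textit{Communications in Mathematical Physics}, 340:575--611, 2015. arXiv:1410.0664.

\bibitem{Gamelin} T.~W. Gamelin. \textit{Uniform Algebras}. Prentice-Hall, 1969.

\bibitem{Garnett} J.~B. Garnett. \textit{Bounded Analytic Functions}. Springer, revised first edition, 2007.

\bibitem{GBT} I.~George, M.~Berta, and M.~Tomamichel. R\'enyi quantum conditional mutual information. 2026. arXiv:2612.34883.

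\bibitem{JRSWW} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. \textit{Annales Henri Poincar\'e}, 19:2955--2978, 2018. arXiv:1509.07127.

\bibitem{LR73} E.~H. Lieb and M.~B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. \textit{Journal of Mathematical Physics}, 14:1938--1941, 1973.

\bibitem{LMW} N.~Linden, M.~Mosonyi, and A.~Winter. The structure of R\'enyi entropic inequalities. \textit{Proceedings of the Royal Society A}, 469:20120737, 2013.

\bibitem{LW} R.~Longo and E.~Witten. An algebraic construction of boundary quantum field theory. \textit{Communications in Mathematical Physics}, 303:213--232, 2011.

\bibitem{MSS} J.~Maldacena, S.~H. Shenker, and D.~Stanford. A bound on chaos. \textit{Journal of High Energy Physics}, 2016(8):106, 2016.

\bibitem{MW} D.~Motlagh and N.~Wiebe. Generalized quantum signal processing. \textit{PRX Quantum}, 5:020368, 2024.

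\bibitem{RAW} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean R\'enyi conditional mutual information. 2026. arXiv:2609.34699.

\bibitem{SBW} K.~P. Seshadreesan, M.~Berta, and M.~M. Wilde. R\'enyi squashed entanglement, discord, and relative entropy differences. \textit{Journal of Physics A}, 48:395303, 2015. arXiv:1410.1443.

\bibitem{Shapiro} J.~H. Shapiro. \textit{Composition Operators and Classical Function Theory}. Springer, 1993.

\bibitem{W15} M.~M. Wilde. Recoverability in quantum information theory. \textit{Proceedings of the Royal Society A}, 471:20150338, 2015.

\end{thebibliography}

\end{document}
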